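# A deterministic algorithm with the optimal approximation ratio for the robust facility location problem with penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the metric robust facility location problem with penalties, where each client is connected, penalized, or discarded as one of at most $q$ outliers. We give a deterministic polynomial-time $\alpha_*$-approximation algorithm, where $\alpha_*=1.463\ldots$ is the root of $\alpha=1+2e^{-\alpha}$. There is no additive $\varepsilon$ in the ratio, and no smaller constant is possible unless P = NP. The previous ratios were 2 with penalties and about 1.52 without them. The ratio $\alpha_*$ also holds when the outliers are subject to any fixed number of nonnegative linear constraints. Our main tool is an LP rounding algorithm that meets these constraints exactly and loses only a bounded multiple of the largest opening cost. Its analysis uses a comparison inequality of OpenAI. The final algorithm solves linear programs, and the degree of its running time is a very large constant.

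## 1 Introduction

The metric uncapacitated facility location problem (UFLP) asks for a set of open facilities that minimizes the total opening and connection cost. Shmoys et al. [18] obtained the first constant ratio. Later work [1,5,7,11,14] led to the ratio 1.488 of Li [12]. Let $\alpha_*=1.463\ldots$ be the root of $\alpha=1+2e^{-\alpha}$. No constant ratio below $\alpha_*$ is possible unless P = NP; see Guha and Khuller [8] and Vygen [19, Theorems 4.12–4.13]. This gap was closed recently. OpenAI's analysis [16] of the iterative rounding of Byrka et al. [2,3] gives the ratio $\alpha_*+\varepsilon$, and Hajiaghayi et al. [9] removed the $\varepsilon$.

Charikar et al. [6] introduced two variants in which some clients remain unserved, and gave a 3-approximation for each.

- In the variant with penalties, a client may be rejected at a price. Byrka and Lewandowski [4] obtained the ratio 1.488.
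- In the robust variant, up to $q$ clients may be discarded for free. Jain et al. [11] obtained the ratio 2, and Luo [13] recently improved it to $571/376<1.52$.

For $\omega$ classes of clients with separate quotas, Inamdar and Varadarajan [10] gave an $O(\log\omega)$-approximation. Wang, Xu and Wu [20] combined the two variants into the robust facility location problem with penalties (RFLPWP). Their main theorem is a 2-approximation algorithm.

In this paper, we determine the best possible constant ratio for the metric RFLPWP, assuming P ≠ NP. We allow $\omega\ge1$ nonnegative linear constraints on the outliers, so weighted clients and overlapping classes are included. We prove two results.

1. Take a fractional solution with opening, connection and penalty costs $F,C,P$, and a rational $\gamma\in(1,2)$. In deterministic polynomial time we round it to cost at most
$$\gamma F+(1+2e^{-\gamma})C+P+O\big(\omega(\gamma-1)^{-7}\big)f_{\max},$$
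where $f_{\max}$ is the largest opening cost. Every outlier constraint is met. At most $\omega$ clients remain fractional outliers, and none do in the RFLPWP (Theorem 1).
2. For every fixed $\omega$, and in particular for the RFLPWP, there is a deterministic polynomial-time $\alpha_*$-approximation algorithm (Theorem 2).

The rounding of [9,16] controls expected costs, whereas an outlier constraint must hold in the output itself. Combining two solutions of a Lagrangian relaxation as a black box can lose a constant factor in partial covering problems [15]. We therefore work inside the rounding. A sampling step first creates slack in each constraint. The slack is proportional to $\sum_j s_jr_j$, where $s_j$ and $r_j$ are the fractions of client $j$ that are connected and discarded. We then show that the fluctuation of the constraint is of the same order. This requires separate treatment of clients that are almost fully connected. Finally, a logarithmic barrier chooses and shortens the rounding moves so that the slack is never exhausted.

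Several ingredients come from earlier work. The update of the opening variables and the connection potential are those of [9], which builds on [2,3,16]. The first half of the proof of Lemma 5 adapts [9, Lemma 3.3]. Proposition 1, due to OpenAI, is the only nonstandard result that we use without proof. Opening a facility outright when it has a large effect appears in [2,16]. The selection of disjoint balls follows [7,18], and the sampling step is related to [7] and to the random augmentation of [9]. Our barrier is a pessimistic estimator in the sense of Raghavan [17]. Guessing expensive facilities goes back to [6], and Luo [13] uses it to absorb an additive error as we do.

Section 2 gives the formulation and the comparison inequality. Section 3 presents and analyzes the rounding algorithm. Section 4 derives the $\alpha_*$-approximation algorithm, and Section 5 discusses open questions.

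## 2 Preliminaries

An instance has a set $\mathcal F$ of $m$ facilities with opening costs $f_i$, and a set $\mathcal C$ of $n$ clients with penalties $p_j$. The distances $c$ form a metric on $\mathcal F\cup\mathcal C$, where points may share a location. If only facility–client distances are given, we extend them by shortest paths. For $g=1,\dots,\omega$ there are weights $d_{gj}$ and a budget $q_g$. All data are nonnegative rationals. An infinite penalty can be replaced by $\min_i(f_i+c_{ij})$ without changing the problem. The integer program is

$$
\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}+\sum_jp_jz_j\\
\text{s.t.}\quad&\sum_i x_{ij}+z_j+r_j=1,&&\forall j,\\
&x_{ij}\le y_i,&&\forall i,j,\\
&\sum_j d_{gj}r_j\le q_g,&&\forall g,\\
&x_{ij},y_i,z_j,r_j\in\{0,1\},&&\forall i,j.
\end{aligned}\tag{IP}
$$

Here $y_i$ opens facility $i$, and $x_{ij}$, $z_j$, $r_j$ respectively connect, penalize and discard client $j$. The RFLPWP is the case $\omega=1$, $d_{1j}=1$, with $q_1=q$ an integer. We write (LP) for the relaxation with variables in $[0,1]$, and $OPT$ for the optimal value of (IP).

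For $S\subseteq\mathcal F$, let $f(S)=\sum_{i\in S}f_i$ and $p_j(S)=\min\{p_j,\min_{i\in S}c_{ij}\}$. A *partial solution* consists of an open set $S$ and a vector $(x,y,z,r)$ with entries in $[0,1]$ that satisfies the first two families of constraints. The weight $z_j$ is charged at the price $p_j(S)$. Since $x$ and $r$ determine $z$, we often omit $z$. Put
$$s_j=\sum_ix_{ij},\qquad V_j=\sum_ic_{ij}x_{ij},\qquad \lambda(\gamma)=1+2e^{-\gamma},$$
$$\Phi_\gamma=f(S)+\gamma\sum_if_iy_i+\lambda(\gamma)\sum_jV_j+\sum_jp_j(S)z_j .$$
Let $N(j,\rho)$ be the set of facilities within distance $\rho$ of $j$, and let $y(N)=\sum_{i\in N}y_i$.

Following [9,16], for $v\in[0,1]$ define
$$A(v)=1+2\int_0^1(1-e^{-uv})\,du,\qquad B(v)=\tfrac12A'(v)=\int_0^1ue^{-uv}\,du.$$
The function $A$ is increasing and concave, with $A(0)=1$ and $A(1)=\lambda(1)$. The function $B$ is convex and decreases from $1/2$ to $1-2/e$. Direct calculation gives
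$$(1+v)A(v)+2vB(v)=1+3v.\tag{1}$$

**Proposition 1** ([16, Theorem 4.1], in the form of [9, Theorem 3.4]) *Let $v\in[0,1]$ and $s\in(0,1]$. Put $B=B(v)$, $\mu=A(v)-1-2vB$ and $a=1+\mu+2Bs$. Let $i,h$ be independent, identically distributed indices from a finite set. Suppose that $D_i,R_i\ge0$, $\mathbb E D_i=1$, $\sigma_i,k_{hi}\in[0,1]$, and*
$$R_i(1-Bk_{hi})\le D_i+D_h\quad\text{whenever }k_{hi}<1.\tag{2}$$
*Then $s\,\mathcal E\le2B(s-v)^2$, where*
$$
\begin{aligned}
\mathcal E=\mathbb E\Big[&(1-B\sigma_i)\big((1-k_{hi})R_i-D_i-1\big)\\
&+k_{hi}\big(\mu D_i+(2-\sigma_i)Bs(D_i+1)\big)-(1-k_{hi})(D_h-aD_i)_+\Big].
\end{aligned}
$$

## 3 An LP rounding algorithm with an additive error

In this section we round a given feasible solution of (LP), whose opening, connection and penalty costs are $F,C,P$. Fix a rational $\gamma\in(1,2)$ and put
$$\kappa=\gamma-1,\qquad \varepsilon=\kappa^2/120,\qquad\eta=\kappa/5000.$$

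### 3.1 The rounding algorithm

Two steps of the algorithm use a common subroutine, which we describe first.

A *process* has states, each with a potential $\Phi$ and with numbers $r_j,w_j\ge0$ for every client. A nonterminal state offers finitely many *moves* $h$, each with a positive probability and with rational *rates* $\phi_h,\dot r_{hj},\dot w_{hj}$. A move can be executed with any *length* $t\in(0,1]$. For $L\ge1$, the process is *$L$-regular* if every run ends within $m$ moves and the following conditions hold.

**(P1)** After move $h$ with length $t$, the new state satisfies
$$\Phi'\le\Phi+t\phi_h+f_{\max}\mathbf 1[t<1]+\frac{f_{\max}}m,\qquad r_j'\le r_j+t\dot r_{hj},\qquad w'_j\le w_j+t\dot w_{hj}.$$

**(P2)** $\mathbb E\,\phi_h\le f_{\max}/m$.

**(P3)** For every $j$, $\ \mathbb E\,\dot r_{hj}\le0$ and $\mathbb E\big(|\dot r_{hj}|+|\dot w_{hj}|\big)\le-L\,\mathbb E\,\dot w_{hj}$.

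Thus $w_j$ is a reserve that pays for the fluctuation of $r_j$. Write $X_g=\sum_jd_{gj}r_j$ and $W_g=\sum_jd_{gj}w_j$. A superscript $0$ denotes an initial value.

**Procedure Steer$(L,\zeta)$** *(for $0<\zeta\le1$)*

Ignore the constraints with $W_g^0=0$, and set $\delta=\zeta/(2L)$. At each nonterminal state compute
$$G_g=X_g^0+2\zeta W_g^0-X_g-\zeta W_g,\qquad H_g=G_g+(L+\zeta)W_g,$$
$$\dot G_{hg}=-\sum_jd_{gj}(\dot r_{hj}+\zeta\dot w_{hj}),\qquad \dot H_{hg}=-\sum_jd_{gj}(\dot r_{hj}-L\dot w_{hj}),$$
$$\Lambda_{hg}=\sum_jd_{gj}\big(|\dot r_{hj}|+|\dot w_{hj}|\big).$$
Choose a move $h$ that minimizes the score
$$\phi_h+\frac{f_{\max}}{\delta^2}\sum_g\left(\frac{\dot H_{hg}}{H_g}-\frac{\dot G_{hg}}{G_g}+\frac{2\delta\Lambda_{hg}}{G_g}\right).\tag{3}$$
Execute it with the largest length $t\le1$ such that $t\Lambda_{hg}\le\delta G_g$ for all $g$.

Below, an *upper estimate* of a number is a rational upper bound with error at most $f_{\max}/(2m)$.

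**Algorithm 1** *(The rounding algorithm)*

**Step 0. Normalization.** If $f_{\max}=0$, set $S=\mathcal F$ and go to Step 4. Otherwise set $S=\emptyset$. Merge co-located facilities into the cheapest of them, capping $y_i$ at 1, and delete the facilities with $y_i=0$. Keeping each $s_j$ fixed, reassign $x$ so that every client fills its nearest facilities first.

Let $M$ be the largest opening cost, penalty or distance. Choose a grid size $\tau\le f_{\max}/(6m^2nM)$ of polynomial encoding length such that 1 and all $y_i$ are integer multiples of $\tau$.

**Step 1. Rounding isolated balls.**

*Step 1.1.* Let $\rho_j$ be the least $\rho$ with $y(N(j,\rho))\ge1/\gamma$, or $\infty$ if there is none. These radii are never recomputed. Call $j$ *isolated* if $\rho_j<\infty$ and $y(N(j,19\rho_j))<1$. Scan the isolated clients by nondecreasing radius. Select client $o$ if $N_o=N(o,\rho_o)$ is disjoint from the balls already selected.

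*Step 1.2.* For a selected $o$, let $u_{oj}=\sum_{i\in N_o}x_{ij}$. Call $j$ *local to $o$* if $c_{oj}<9\rho_o$ and $u_{oj}<y(N_o)$. For $h\in N_o$ put
$$e_{hj}=\begin{cases}y(N_o)\,x_{hj}/y_h,&j\text{ is local to }o,\\ u_{oj},&\text{otherwise.}\end{cases}$$
For a vector $\pi$ indexed by the facilities in the selected balls, put
$$T_j(\pi)=1-s_j+\sum_ou_{oj}-\sum_he_{hj}\pi_h,\qquad \big(z_j(\pi),r_j(\pi)\big)=\frac{T_j(\pi)}{1-s_j}\,(z_j,r_j).$$
The last pair is $(0,0)$ if $s_j=1$.

*Step 1.3.* Find an optimal vertex of
$$
\begin{aligned}
\min\quad&\sum_hf_h\pi_h+\sum_j\Big(\sum_hc_{hj}e_{hj}\pi_h+p_jz_j(\pi)\Big)\\
\text{s.t.}\quad&\pi\ge0,\qquad\sum_{h\in N_o}\pi_h=1\ \ \forall o,\qquad\sum_jd_{gj}r_j(\pi)\le q_g\ \ \forall g.
\end{aligned}\tag{4}
$$
Open the support of $\pi$. Set $x$ and $y$ to zero on the selected balls, and replace $r_j$ by $r_j(\pi)$.

**Step 2. Sampling.** In this step, $(S_1,x,y,z,r)$ denotes the result of Step 1, and $i$ ranges over the facilities with $y_i>0$.

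*Step 2.1.* For each client $j$, order the facilities by distance from $j$. For a vector $\pi$ with entries in $[0,1]$, define
$$b_{ij}(\pi)=\frac{x_{ij}\pi_i}{y_i}\prod_{i'\text{ before }i}\Big(1-\frac{x_{i'j}\pi_{i'}}{y_{i'}}\Big),\qquad\nu_j(\pi)=\prod_i\Big(1-\frac{x_{ij}\pi_i}{y_i}\Big).$$
Note that $\sum_ib_{ij}(\pi)=1-\nu_j(\pi)$. With $\nu_j^0=\nu_j(\kappa y)$, set
$$\hat r_j=\frac{r_j(1-8\varepsilon s_j)}{\nu_j^0},\qquad\hat z_j=\frac{z_j}{\nu_j^0},\qquad\hat x_{ij}=\frac{1-\hat r_j-\hat z_j}{s_j}\,x_{ij},$$
where $\hat x_{ij}=0$ if $s_j=0$. Put
$$\Gamma_j(\pi)=\sum_ib_{ij}(\pi)c_{ij}+\nu_j(\pi)\Big(\lambda(1)\sum_ic_{ij}\hat x_{ij}+p_j(S_1)\hat z_j\Big).$$

*Step 2.2.* Run Steer$(7,2\varepsilon)$ on the following process. A state is a triple $(S,U,\pi)$. Initially $S=S_1$, $U=\{i:y_i>0\}$ and $\pi=\kappa y$. A state is terminal if $U=\emptyset$. Its potential is
$$\Phi=f(S)+\sum_{i\in U}f_i\pi_i+\sum_if_iy_i+\sum_j\Gamma_j(\pi).$$
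The two numbers of client $j$ are
$$r_j^\pi=\nu_j(\pi)\hat r_j,\qquad w_j=r_j^\pi\Big(s_j+\kappa\sum_{i\in U}x_{ij}\Big).$$

Let $i$ be the first facility of $U$. There are two moves, $\xi=1$ and $\xi=0$, with probabilities $\pi_i$ and $1-\pi_i$. Executing $\xi$ with length $t$ replaces $\pi_i$ by $\pi_i+t(\xi-\pi_i)$, rounded up to the grid. It also removes $i$ from $U$, and opens $i$ if the new value is positive.

Let $\pi^\xi$ be $\pi$ with its $i$th entry replaced by $\xi$. The rate $\phi_\xi$ is an upper estimate of $f_i(\xi-\pi_i)+\sum_j(\Gamma_j(\pi^\xi)-\Gamma_j(\pi))$. The other rates are
$$\dot r_{\xi j}=r_j^{\pi^\xi}-r_j^\pi,\qquad \dot w_{\xi j}=\Big(s_j+\kappa\sum_{i'\in U\setminus\{i\}}x_{i'j}\Big)\dot r_{\xi j}-\kappa x_{ij}r_j^\pi.$$

*Step 2.3.* At the terminal state, keep $y$, replace $x_{ij}$ by $\nu_j(\pi)\hat x_{ij}$, and replace $r_j$ by $r_j^\pi$.

**Step 3. Iterative rounding.** Run Steer$(5/\eta,\varepsilon)$ on the following process. Its states are partial solutions, starting from the result of Step 2. A state is terminal if $y=0$.

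*Step 3.1. The potential.* Let $v=\sum_js_jV_j/\sum_jV_j$, with $v=0$ if all $V_j$ vanish. Put $B=B(v)$ and $a(s)=A(v)+2B(s-v)$. Define
$$\psi_j=a(s_j)V_j+p_j(S)z_j,\qquad\Phi=f(S)+\sum_if_iy_i+\sum_j\psi_j,\qquad w_j=s_jr_j.$$

*Step 3.2. The moves.* Let $Y=\sum_iy_i$, and fix a positive rational $\hat B\in[B-\tau,B]$. Every facility $h$ with $y_h>0$ is a move. If $Y\ge1$, then for each $i$ with $y_i>0$ choose $\ell_i>0$ such that the coefficients
$$k_{hi}=\min\Big\{1,\frac{(1-c_{hi}/\ell_i)_+}{\hat B}\Big\}$$
satisfy
$$\sum_hy_hk_{hi}=1.\tag{5}$$
If $Y<1$, add a *null move* $h=0$, with $y_0=1-Y$, $f_0=0$ and $x_{0j}=0$, which opens nothing. In this case set all $k_{hi}=1$ and all $\ell_i=0$, so that (5) holds again. Move $h$ has probability $y_h/\max\{Y,1\}$.

*Step 3.3. Two outcomes for each client.* For a client $j$ with $s_j>0$, put
$$\bar k_i=\frac1{s_j}\sum_hx_{hj}k_{hi},\qquad\chi_i=\frac{1-s_j}{1-s_j\bar k_i},\qquad E_j=\sum_ix_{ij}(1-s_j\bar k_i),$$
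where $\chi_i=0$ if its denominator vanishes. Call $j$ *stalled* if $E_j<\eta s_j$. Fix a rational $\hat a$ within $\tau$ of $a(s_j)$. Move $h$ has two outcomes for $j$.

- In the *direct* outcome, $r_j$ becomes 0. The variable $x_{ij}$ becomes $x_{ij}(1-k_{hi})$ if $\hat ac_{ij}<c_{hj}$, and 0 otherwise.
- In the *indirect* outcome, every $x_{ij}$ becomes $x_{ij}(1-k_{hi})$, and $r_j$ increases by $I_{hj}=\frac{r_j}{1-s_j}\sum_i\chi_ix_{ij}k_{hi}$. If $j$ is stalled or $s_j=1$, we set $I_{hj}=0$ instead.

If $s_j=0$, both outcomes leave $j$ unchanged, and $I_{hj}=E_j=0$.

Let $\psi^D_{hj}$ and $\psi^I_{hj}$ be the values of $\psi_j$ in the two outcomes. They are computed with the current function $a(\cdot)$ and with $h$ open. Put $\theta_{hj}=x_{hj}/y_h$ and $\Delta_{hj}=\sum_ix_{ij}k_{hi}$. The rate $\phi_h$ is an upper estimate of
$$f_h-\sum_if_iy_ik_{hi}+\sum_j\big(\theta_{hj}\psi^D_{hj}+(1-\theta_{hj})\psi^I_{hj}-\psi_j\big).\tag{6}$$
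The other rates are
$$\dot r_{hj}=-\theta_{hj}r_j+(1-\theta_{hj})I_{hj},\qquad\dot w_{hj}=s_j\dot r_{hj}-(1-\theta_{hj})r_j\Delta_{hj}.$$

*Step 3.4. Executing $h$ with length $t$.* Replace each $y_i$ by $y_i(1-tk_{hi})$. Replace the variables of each client by the convex combination of its current values, direct outcome and indirect outcome with weights $1-t$, $t\theta_{hj}$ and $t(1-\theta_{hj})$.

If $h\ne0$, open $h$, set $y_h=0$, and transfer each remaining $x_{hj}$ to $z_j$. If $h=0$ and $t<1$, do the same with an arbitrary facility in the support of $y$. Finally, round $y$ up to the grid, and round $x$ and $r$ down to the grid.

**Step 4. Choosing the outliers.** Return $S$ and an optimal vertex $r$ of
$$\min\Big\{\sum_jp_j(S)(1-r_j):\ \sum_jd_{gj}r_j\le q_g\ \ \forall g,\quad 0\le r\le1\Big\}.$$

**Example.** An additive error of order $\omega f_{\max}$ cannot be avoided. Take $\omega$ locations at mutual distance 1. Each has one facility of cost 1 and $N$ clients of penalty 1. The $g$th constraint allows $N-1$ outliers at location $g$. Opening every facility to the extent $1/N$ gives an LP solution of cost $\omega/N$. Every integral solution pays at least 1 at each location.

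### 3.2 Analysis

We may assume $f_{\max}>0$, since otherwise the output costs at most $C+P$. The remaining operations of Step 0 increase none of $F,C,P$. We first analyze the subroutine and then Steps 1–3.

**Lemma 1** *On an $L$-regular process, Steer$(L,\zeta)$ reaches a terminal state with*
$$X_g+\zeta W_g\le X_g^0+2\zeta W_g^0\quad\text{for all }g,$$
$$\Phi\le\Phi^0+\Big(2+\omega\,(2L/\zeta)^2\ln(2+L/\zeta)\Big)f_{\max}.$$

*Proof* Suppose that $w_j=0$. Then (P1) forces $\dot w_{hj}\ge0$ for every move, and (P3) forces $\dot r_{hj}=\dot w_{hj}=0$. So the ignored constraints satisfy the claim. We consider only the others, for which initially $G_g=\zeta W_g^0>0$.

We have $|\dot G_{hg}|\le\Lambda_{hg}$. By (P1), a move therefore gives $G_g'\ge G_g+t\dot G_{hg}\ge(1-\delta)G_g$. Hence $G_g$ stays positive, which proves the first claim.

For the second claim, consider
$$\Psi=\Phi+\frac{f_{\max}}{\delta^2}\sum_g\ln\frac{H_g}{G_g}.$$
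The term $\ln(H_g/G_g)=\ln(1+(L+\zeta)W_g/G_g)$ is nonnegative and nondecreasing in both $X_g$ and $W_g$. Initially it equals $\ln(2+L/\zeta)$. By (P1), a move increases it by at most
$$\ln\Big(1+\frac{t\dot H_{hg}}{H_g}\Big)-\ln\Big(1+\frac{t\dot G_{hg}}{G_g}\Big)\le t\Big(\frac{\dot H_{hg}}{H_g}-\frac{\dot G_{hg}}{G_g}+\frac{\delta\Lambda_{hg}}{G_g}\Big).$$
Here we used $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, together with $t\Lambda_{hg}\le\delta G_g$.

If $t<1$, then $t\Lambda_{hg}=\delta G_g$ for some $g$. So $\mathbf 1[t<1]\le t\sum_g\Lambda_{hg}/(\delta G_g)$. Consequently $\Psi$ increases by at most $f_{\max}/m$ plus $t$ times the score (3).

By (P3),
$$\mathbb E\,\dot H_{hg}\le0,\qquad\mathbb E\,\dot G_{hg}\ge\frac\zeta L\,\mathbb E\,\Lambda_{hg}=2\delta\,\mathbb E\,\Lambda_{hg}.$$
With (P2), the mean score is at most $f_{\max}/m$, and so is the minimum score. Thus $\Psi$ increases by at most $2f_{\max}$ over the whole run. At the end $\Phi\le\Psi$. □

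Step 1 is designed to establish the following property for every client $j$ with $\rho_j<\infty$.

$(*)$ Either $p_j(S)\le95\rho_j$, or the ball $N(j,19\rho_j)$ has $y$-mass at least 1 and contains every $i$ with $x_{ij}>0$.

**Lemma 2** *Step 1 produces a partial solution that satisfies all outlier constraints, property $(*)$, and*
$$\Phi_\gamma\le\gamma F+\lambda(\gamma)C+P+2\omega f_{\max}.$$

*Proof* A client is local to at most one selected $o$. Indeed, suppose that it is local to $o$ and $o'$ with $\rho_{o'}\le\rho_o$. Then $N(o,19\rho_o)$ contains the disjoint balls $N_o$ and $N_{o'}$. Their total mass is at least $2/\gamma>1$, contradicting the isolation of $o$.

Let $j$ be local to $o$. It does not saturate some facility of $N_o$, and it fills nearer facilities first. So it uses only facilities within distance $10\rho_o$ of itself. These all lie in $N(o,19\rho_o)$, and therefore
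$$s_j-u_{oj}+y(N_o)<1.$$
In particular $s_j<1$. For every $\pi$ feasible for (4), we get $T_j(\pi)\ge1-s_j+u_{oj}-y(N_o)>0$. For a client that is local to no $o$, we have $T_j(\pi)=1-s_j$.

Step 1 thus produces a partial solution whose new $z_j$ is $\sum_he_{hj}\pi_h+z_j(\pi)$. The price of this weight is at most the term of $j$ in the objective of (4).

Consider the vector given by $\pi_h=y_h/y(N_o)$ for $h\in N_o$. It has $\sum_{h\in N_o}e_{hj}\pi_h=u_{oj}$. Hence it leaves $z_j$ and $r_j$ unchanged and is feasible for (4). Also $\pi_h\le\gamma y_h$. We claim that
$$\sum_{h\in N_o}c_{hj}e_{hj}\pi_h\le\lambda(\gamma)\sum_{i\in N_o}c_{ij}x_{ij}.$$
If $j$ is local to $o$ or saturates $N_o$, the two sums are equal. Otherwise $c_{oj}\ge9\rho_o$. The distances from $j$ to $N_o$ then differ by a factor of at most $10/8<\lambda(2)<\lambda(\gamma)$, and the claim follows.

A vertex of (4) has at most $\omega$ more positive entries than there are selected balls. So at most $2\omega$ entries are fractional, and $f(S)\le\sum_hf_h\pi_h+2\omega f_{\max}$. This proves the cost bound.

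It remains to check $(*)$. Every selected ball contains an open facility. If $j$ is isolated, then $N(j,\rho_j)$ meets a selected ball of radius at most $\rho_j$, so $p_j(S)\le3\rho_j$.

If $j$ is not isolated, the second alternative of $(*)$ held after Step 0. It still holds unless $N(j,19\rho_j)$ meets a selected ball $N_o$. In that case $\rho_o<3\rho_j$. Otherwise $N(o,19\rho_o)$ would contain $N(j,19\rho_j)$ and have mass at least 1. Hence $p_j(S)\le19\rho_j+2\rho_o\le25\rho_j$. □

The next lemma shows that sampling creates the slack needed in Step 3.

**Lemma 3** *Step 2 turns a partial solution $(S_1,x,y,z,r)$ into a partial solution $(S',x',y,z',r')$ with $S'\supseteq S_1$, $x'\le x$, and*
$$\sum_jd_{gj}\big(r'_j+2\varepsilon s'_jr'_j\big)\le\sum_jd_{gj}r_j\quad\text{for all }g.$$
*The new value of $\Phi_1$ exceeds the old value of $\Phi_\gamma$ by $O(\omega\kappa^{-7})f_{\max}$ at most.*

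*Proof* Fix a client with $s=s_j>0$, and write $r=r_j$ and $\nu=\nu_j^0=\prod_i(1-\kappa x_{ij})$. We have $0<1-\kappa s\le\nu\le e^{-\kappa s}$, and
$$\hat s:=1-\hat r_j-\hat z_j=\frac{s+8\varepsilon sr-(1-\nu)}\nu .$$
Since $1-\nu\le s$, we have $\hat s\ge0$. Since $1-\nu\ge s(1-e^{-\kappa})\ge8\varepsilon s$ and $r\le1-s$, we also have $\hat s\le s$. Thus $0\le\hat x\le x$.

At $\pi=\kappa y$, the ratios $b_{ij}/x_{ij}$ do not increase with the distance from $j$. Chebyshev's sum inequality gives $\sum_ib_{ij}c_{ij}\le(1-\nu)V_j/s$. Therefore
$$\Gamma_j(\kappa y)\le\Big(\lambda(1)+8\varepsilon\lambda(1)r-\frac2e\cdot\frac{1-\nu}s\Big)V_j+p_j(S_1)z_j.$$
Moreover,
$$\frac{1-\nu}s-(1-e^{-\kappa})\ge\int_0^\kappa(e^{-su}-e^{-u})\,du\ge\frac{(1-s)\kappa^2}{2e}.$$
Now $8\varepsilon\lambda(1)=\kappa^2\lambda(1)/15<\kappa^2/e^2$ and $\lambda(1)-\frac2e(1-e^{-\kappa})=\lambda(\gamma)$. We obtain
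$$\Gamma_j(\kappa y)\le\lambda(\gamma)V_j+p_j(S_1)z_j.$$
This also holds when $s_j=0$. So the initial potential is at most the old value of $\Phi_\gamma$.

We next check that the process is 7-regular. Each move removes one facility from $U$. The functions $\Gamma_j$ and $r_j^\pi$ are affine in $\pi_i$. This gives (P2) and $\mathbb E\,\dot r_{\xi j}=0$. The two opening terms of $\Phi$ increase by at most $tf_i(\xi-\pi_i)+f_{\max}\mathbf 1[t<1]$. Before rounding, the new reserve is
$$w_j-\kappa x_{ij}r_j^\pi+t\Big(s_j+\kappa\sum_{i'\in U\setminus\{i\}}x_{i'j}\Big)\dot r_{\xi j}\le w_j+t\dot w_{\xi j}.$$
Rounding $\pi_i$ up does not increase $r_j^\pi$ or $w_j$. As $0\le\Gamma_j\le2M$, it adds at most $2nM\tau\le f_{\max}/m$ to $\Phi$. Hence (P1) holds.

When $i$ is processed, $\pi_i=\kappa y_i$. With $\theta=x_{ij}/y_i$ we have
$$\mathbb E|\dot r_{\xi j}|=\frac{2\theta\pi_i(1-\pi_i)}{1-\theta\pi_i}\,r_j^\pi\le2\kappa x_{ij}r_j^\pi=-2\,\mathbb E\,\dot w_{\xi j}.$$
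The coefficient of $\dot r_{\xi j}$ in $\dot w_{\xi j}$ is at most 2. So (P3) holds with $L=2+4+1=7$.

At the terminal state, every $i$ with $\pi_i>0$ is open. The new weight is $z_j'=\sum_ib_{ij}(\pi)+\nu_j(\pi)\hat z_j$, so the new value of $\Phi_1$ is at most the terminal potential. Also $s'_jr'_j\le w_j$. Initially $r_j^\pi=r_j(1-8\varepsilon s_j)$ and $w_j\le2s_jr_j$. Both claims now follow from Lemma 1 with $\zeta=2\varepsilon$. □

We turn to Step 3. The radii $\ell_i$ exist when $Y\ge1$. Indeed, the sum in (5) is continuous in $\ell_i$, equals $y_i\le1$ for small $\ell_i$, and equals $Y$ for large $\ell_i$. In this case the definition of $k_{hi}$ gives $k_{ii}=1$ and
$$c_{hi}\ge\ell_i(1-\hat Bk_{hi})\ \text{ if }k_{hi}<1,\qquad c_{hi}\le\ell_i(1-\hat Bk_{hi})\ \text{ if }k_{hi}>0.\tag{7}$$
Each outcome in Step 3.3 leaves $z_j$ nonnegative, and Step 3.4 preserves $x_{ij}\le y_i$. So all states are partial solutions. The variables $x$ and $y$ never increase, because the old $y$ lies on the grid.

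**Lemma 4** *Throughout Step 3, every stalled client $j$ satisfies the following.*

*(a) $s_j>1-\eta$, $\rho_j<\infty$ and $95\eta\rho_j\le V_j/25$.*

*(b) If $x_{ij}k_{hi}>0$ for some $i$, then $p_j(S\cup\{h\})\le95\rho_j$. For the null move, $S\cup\{h\}$ means $S$.*

*Proof* (a) We have $E_j\ge s_j(1-s_j)$, so $s_j>1-\eta>1/\gamma$. Thus $\rho_j$ is finite. The $y$-mass at distance less than $\rho_j$ from $j$ is below $1/\gamma$. Hence
$$V_j\ge(1-\eta-1/\gamma)\rho_j\ge(\kappa/2-\eta)\rho_j\ge25\cdot95\,\eta\rho_j .$$

(b) Consider any client with $\rho_j<\infty$. Property $(*)$ holds at the start of Step 3 by Lemmas 2 and 3. Its first alternative, once true, stays true.

Suppose that the second alternative holds, and put $R=19\rho_j$. Then $Y\ge1$. Let $i\in N(j,R)$ and $k_{hi}>0$. If $\ell_i\le4R$, then $c_{hj}\le5R$ by (7). If $\ell_i>4R$, every facility of $N(j,R)$ has coefficient 1 in (5), because $\hat B\le1/2$. These facilities exhaust the sum, so $h\in N(j,R)$.

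In both cases $c_{hj}\le95\rho_j$. Thus a move that changes $y$ on the ball establishes the first alternative, and any other move preserves the second. This proves both the invariance of $(*)$ and claim (b). □

The outlier weight of a stalled client is not allowed to grow, so the client must be connected or penalized instead. The next lemma shows that the potential can pay for this.

**Lemma 5** *Let $K(v)=3-A(v)-(4+2v)B(v)$. In every nonterminal state of Step 3, each client $j$ satisfies*
$$\Theta_j:=\sum_h\Big(x_{hj}(\psi^D_{hj}-\psi_j)+(y_h-x_{hj})(\psi^I_{hj}-\psi_j)\Big)\le K(v)(s_j-v)V_j+3\tau V_j.$$

*Proof* We drop the index $j$, and write $c_i=c_{ij}$, $a=a(s)$ and $Z=p_j(S)z_j$. The case $s=0$ is immediate, so let $s>0$.

*Direct outcomes.* The coefficient $a(\cdot)$ does not increase, and all weight outside $x$ has price at most $c_h$. Using $\hat a$ in place of $a$ loses at most $\tau V$. Thus
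$$\psi_h^D\le c_h-\sum_ix_i(1-k_{hi})(c_h-ac_i)_++\tau V.$$
Summing with weights $x_h$ gives
$$\sum_hx_h(\psi_h^D-\psi)\le V-saV-sZ-\sum_{h,i}x_hx_i(1-k_{hi})(c_h-ac_i)_++\tau V.\tag{8}$$

*Indirect outcomes.* By (5), there are $\sigma_i\in[0,1]$ such that
$$\sum_h(y_h-x_h)k_{hi}=1-s\bar k_i,\qquad\sum_h(y_h-x_h)k_{hi}^2=\sigma_i(1-s\bar k_i).\tag{9}$$
Put $U_h=\sum_ix_ic_ik_{hi}$. The term $a(s)V$ changes by $-aU_h-2BV\Delta_h+2B\Delta_hU_h$. From $2k_{hi}k_{hi'}\le k_{hi}^2+k_{hi'}^2$ we get $2\Delta_hU_h\le\sum_ix_ik_{hi}^2(V+sc_i)$. With weights $y_h-x_h$, these changes therefore sum to at most
$$\sum_ix_i(1-s\bar k_i)\big(-ac_i-2BV+B\sigma_i(V+sc_i)\big).\tag{10}$$

Next we price the released weight $x_ik_{hi}$. Split it into shares $1-\chi_i$ and $\chi_i$. The first share enters $z$ at a price of at most $c_h$. We have $(1-\chi_i)(1-s\bar k_i)=s(1-\bar k_i)$. By (7) and (9), the weighted total cost of the first shares is at most
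$$s\sum_ix_i(1-\bar k_i)\big(c_i+(1-\hat B\sigma_i)\ell_i\big).\tag{11}$$
When $Y<1$, the first shares and (11) both vanish.

By (7), we have $(1-k_{hi})\ell_i\le c_i+c_h$. Hence $s(1-\bar k_i)\ell_i\le sc_i+V$. So replacing $\hat B$ by $B$ in (11) loses at most $2\tau V$.

The second shares have weighted total
$$\sum_h(y_h-x_h)\sum_i\chi_ix_ik_{hi}=s(1-s).\tag{12}$$
If the client is not stalled, they are divided between $z$ and $r$ in the ratio $z:r$, and cost at most $sZ$. If it is stalled, they enter $z$ entirely. By Lemma 4, they then cost at most $95s(1-s)\rho_j\le sV/25$. In both cases the cost is at most $sZ+\Omega$, where $\Omega=sV/25$ for a stalled client and $\Omega=0$ otherwise.

*Collecting the terms.* The terms $\pm sZ$ cancel. If $V=0$, the client uses a single facility $i$, at distance zero. Then $\bar k_i=1$ and all other terms vanish.

Let $V>0$. Give index $i$ the probability $x_i/s$, and set $D_i=sc_i/V$ and $R_i=s\ell_i/V$. Condition (2) follows from (7), $\hat B\le B$ and the triangle inequality. With $\mu$ as in Proposition 1, we have $a-1=\mu+2Bs$. The sum of (8), (10), (11) and the cost of the second shares is
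$$
\begin{aligned}
\big(1+s-(1+s)a-2Bs\big)V+sV\,\mathbb E\Big[&k_{hi}\big((a-1)D_i+2Bs\big)+B\sigma_i(1-sk_{hi})(D_i+1)\\
&+(1-B\sigma_i)(1-k_{hi})R_i-(1-k_{hi})(D_h-aD_i)_+\Big],
\end{aligned}
$$
up to an additional $\Omega+3\tau V$. Since $\mathbb E(D_i+1)=2$, this expectation equals $\mathcal E+2$. By (1),
$$1+3s-(1+s)a-2Bs=K(v)(s-v)-2B(s-v)^2.$$
We conclude that
$$\Theta\le K(v)(s-v)V+\big(s\mathcal E-2B(s-v)^2\big)V+\Omega+3\tau V.\tag{13}$$
For a client that is not stalled, Proposition 1 completes the proof.

*Stalled clients.* By (13) and $s\le1$, it suffices to prove
$$\mathcal E-2B(s-v)^2\le-1/25.\tag{14}$$
Since the client is stalled, $\mathbb E(1-k_{hi})\le E_j/s<\eta$. Since $B\le1/2$, we have $A(v)\le1+v$. Hence $\mu+2B=A(v)-1+2B(1-v)\le1$ and $a\le2$.

The inequality $k(1-k)\le0.35(1-k/2)$ holds for all real $k$, as its discriminant is negative. For $k\in[0,1]$ it yields
$$\frac{1-k}{1-Bk}=1-k+\frac{Bk(1-k)}{1-Bk}\le1-k+0.35B.$$
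By (2), therefore, $(1-k_{hi})R_i\le(1-k_{hi}+0.35B)(D_i+D_h)$. Substitute this into $\mathcal E$, and use $s\le1$ and $0\le1-B\sigma_i\le1$. The expression inside the expectation is then at most
$$k_{hi}(\mu+2B-1)D_i+0.35B(D_i+D_h)+(2B-1)+(1-k_{hi})\min\{D_h,aD_i\}.$$
The first term is nonpositive. For the last term, use $\min\{D_h,aD_i\}\le\sqrt{2D_iD_h}$. By the Cauchy–Schwarz inequality and the independence of $i$ and $h$, its mean is at most $\sqrt{2\eta}$. Hence
$$\mathcal E\le2.7B-1+\sqrt{2\eta}.$$

Put $u=1-v$. Since $s>1-\eta$, we have $2B(s-v)^2\ge2Bu^2-2\eta$. Convexity of $B$ gives $B\le0.27+0.23u$. Thus
$$B(2.7-2u^2)\le0.729+0.621u-0.54u^2<0.91.$$
As $\eta\le1/5000$, the left side of (14) is below $-0.09+2\eta+\sqrt{2\eta}<-1/25$. □

**Lemma 6** *The process of Step 3 is $(5/\eta)$-regular.*

*Proof* Every move removes a facility from the support of $y$. So a run has at most $m$ moves.

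*Condition (P1).* By concavity, $a(\cdot)\ge A(\cdot)\ge1$ on $[0,1]$. The choice of $v$ gives $\sum_ja(s_j)V_j=A(v)\sum_jV_j$. The tangent of $A$ at any other point gives a sum that is at least as large. We may therefore bound the new potential using the old function $a(\cdot)$.

For each client, the $x$-vectors of the current state, the indirect outcome and the direct outcome are coordinatewise nonincreasing in this order. So their values of $a(s_j)$ and $V_j$ are similarly ordered. By Chebyshev's sum inequality, the value of $\psi_j$ at their convex combination is at most the same combination of their values. Transferring $x_{hj}$ to $z_j$ does not increase $\psi_j$, because $a(\cdot)$ is increasing and at least 1.

The opening terms increase by at most $t(f_h-\sum_if_iy_ik_{hi})+f_{\max}\mathbf 1[t<1]$. Rounding to the grid adds at most $3mnM\tau\le f_{\max}/m$. This proves the bound on $\Phi'$.

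Now fix a client and drop the indices $h,j$. We have
$$s'\le s-t\Delta,\qquad r'\le r(1-t\theta)+t(1-\theta)I=r+t\dot r.$$
Since $1-t\theta\ge1-\theta$,
$$s'r'\le(s-t\Delta)(1-t\theta)r+st(1-\theta)I\le sr+t\big(s\dot r-(1-\theta)r\Delta\big)=w+t\dot w.$$

*Condition (P2).* Sum (6) with weights $y_h$. The opening terms cancel by (5). By Lemma 5 and the definition of $v$, the client terms total at most
$$K(v)\sum_j(s_j-v)V_j+3\tau\sum_jV_j=3\tau\sum_jV_j\le\frac{f_{\max}}{2m}.$$
Dividing by $\max\{Y,1\}$ and adding the error of the upper estimates gives (P2).

*Condition (P3).* Fix a client, and write $E=E_j$. We have
$$\sum_hy_h\theta_hr=sr,\qquad\sum_hy_h(1-\theta_h)\Delta_h=E.$$

Suppose that the client is not stalled. Then (12) gives $\sum_hy_h(1-\theta_h)I_h=sr$; this also holds when $s=1$, since then $r=0$. So $\sum_hy_h\dot r_h=0$ and $\sum_hy_h\dot w_h=-rE$. As $E\ge\eta s$,
$$\sum_hy_h\big(|\dot r_h|+|\dot w_h|\big)\le4sr+rE\le\frac5\eta\,rE.$$

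Suppose that the client is stalled. Then $I_h=0$, so $\sum_hy_h\dot r_h=-sr$ and $\sum_hy_h\dot w_h=-(s^2r+rE)$. As $s\ge1/2$,
$$\sum_hy_h\big(|\dot r_h|+|\dot w_h|\big)=sr+s^2r+rE\le3(s^2r+rE).$$
Thus (P3) holds in both cases. □

We can now state the result of this section.

**Theorem 1** *There is an absolute constant $K_0$ with the following property. Given a metric instance, a rational $\gamma\in(1,2)$, and a feasible rational solution of (LP) with costs $F,C,P$, Algorithm 1 runs in deterministic polynomial time. It returns $S\subseteq\mathcal F$ and $r\in[0,1]^{\mathcal C}$ such that $\sum_jd_{gj}r_j\le q_g$ for all $g$, and*
$$f(S)+\sum_jp_j(S)(1-r_j)\le\gamma F+(1+2e^{-\gamma})C+P+\frac{K_0\,\omega}{(\gamma-1)^7}\,f_{\max}.$$
*At most $\omega$ entries of $r$ are fractional. For the RFLPWP, $r$ is integral.*

*Proof* By Lemmas 2 and 3, Step 3 starts with $X_g^0+2\varepsilon W_g^0\le q_g$ for every $g$. Since $A(v)\le\lambda(1)$, its initial potential is at most
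$$\Phi_1\le\gamma F+\lambda(\gamma)C+P+O(\omega\kappa^{-7})f_{\max}.$$
Apply Lemmas 1 and 6 with $\zeta=\varepsilon$, so that $L/\zeta=O(\kappa^{-3})$. The terminal state satisfies $X_g\le q_g$, and the potential has increased by at most $O(\omega\kappa^{-7})f_{\max}$.

At this state $x=0$ and $y=0$, so the potential equals $f(S)+\sum_jp_j(S)(1-r_j)$. Step 4 cannot increase this value. A vertex of its polytope has at most $\omega$ fractional entries. With one unit-weight constraint and an integer budget, every vertex is integral.

It remains to bound the running time. Steps 1 and 4 solve linear programs of polynomial size. Each process makes at most $m$ moves. Every updated variable of its state is rounded to the grid, so all states have polynomial encoding length. Equation (5) is piecewise linear in $1/\ell_i$, and has a rational solution computable in polynomial time. The numbers $\lambda(1)$, $A(v)$ and $B(v)$ are needed only to polynomially many bits, which their power series provide. All other operations, including the computation of the scores and lengths, are rational. □

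## 4 An $\alpha_*$-approximation algorithm

In this section we remove the additive error by guessing the most expensive part of an optimal solution. That part is paid for with factor 1 instead of $\alpha_*$, and the saving covers the error.

### 4.1 The algorithm

An *item* is one of the following:

- a facility $i$, of value $f_i$;
- a client $j$ together with a facility $i$, of value $c_{ij}$;
- a client $j$ together with its penalty, of value $p_j$.

The cost of a solution is the total value of the items it uses. Let $K_1$ be an integer with $K_1\ge K_0(\alpha_*-1)^{-7}$.

**Algorithm 2** *(The main algorithm)*

**Step 0.** Set $k=3(K_1\omega+2\omega+1)$. Choose a rational $\gamma$ with $\alpha_*\le\gamma\le\min\{3/2,\ \alpha_*+1/m\}$.

**Step 1.** For every list of at most $k$ distinct items in which no client occurs twice, do the following.

*Step 1.1.* Let $\vartheta$ be the least value in the list if it has $k$ items, and let $\vartheta=0$ otherwise. Open the set $\mathcal H$ of all facilities occurring in the list. Serve or penalize the listed clients as specified, and remove them.

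*Step 1.2.* Set the opening costs in $\mathcal H$ to zero. Delete every other facility whose cost exceeds $\vartheta$.

*Step 1.3.* Declare a remaining client an outlier if its penalty and all its distances to the remaining facilities exceed $\vartheta$. Remove these clients, and subtract their weights from the budgets.

*Step 1.4.* Solve (LP) for the residual instance, and abandon the list if it is infeasible. Otherwise run Algorithm 1 on an optimal solution to obtain $(S,r)$.

*Step 1.5.* Discard the clients with $r_j=1$. Serve or penalize each client with $r_j=0$ at the price $p_j(S)$. For each client with $0<r_j<1$, use a penalty or a connection of value at most $\vartheta$, opening the facility if necessary.

**Step 2.** Return the cheapest solution found, evaluated with the original costs.

### 4.2 Analysis of Algorithm 2

**Theorem 2** *For every fixed $\omega$, Algorithm 2 is a deterministic polynomial-time $\alpha_*$-approximation algorithm for the metric problem (IP). In particular, it is an $\alpha_*$-approximation algorithm for the metric RFLPWP. Unless P = NP, no polynomial-time algorithm for either problem has a smaller constant ratio.*

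*Proof* There are at most $((m+1)(n+1))^{O(\omega)}$ lists, and each takes polynomial time. Step 1.5 only rounds $r$ down, so every solution produced is feasible.

Fix an optimal solution. Consider the list of its $k$ most valuable items, or of all its items if it has fewer than $k$. Let $T$ be the original cost $f(\mathcal H)$ plus the values of the listed client items. Then $T\ge k\vartheta$.

Every unlisted item of the optimal solution has value at most $\vartheta$. So Step 1.2 deletes none of its facilities, and Step 1.3 removes only clients that it also discards. The residual instance therefore has a solution of cost $OPT-T$. Its LP optimum satisfies $F+C+P\le OPT-T$, and its largest opening cost is at most $\vartheta$.

Since $F\le m\vartheta$, we have $\gamma F\le\alpha_*F+\vartheta$. Also $\lambda(\gamma)\le\lambda(\alpha_*)=\alpha_*$. Step 1.5 spends at most $2\vartheta$ on each of at most $\omega$ fractional clients. By Theorem 1, the total cost is at most
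$$T+\alpha_*(OPT-T)+(K_1\omega+2\omega+1)\vartheta\le\alpha_*OPT-(\alpha_*-1)k\vartheta+\frac{k\vartheta}3\le\alpha_*OPT.$$

Finally, the UFLP is the special case with no outliers allowed and infinite penalties. The lower bound therefore follows from [8,19]. □

## 5 Discussions

We have shown that the metric RFLPWP has the same optimal constant ratio $\alpha_*$ as the UFLP, and that a deterministic algorithm attains it. The same holds for any fixed number of nonnegative linear constraints on the outliers. When $\omega$ is part of the input, Algorithm 1 still runs in polynomial time, and its additive error has the best possible order in $\omega$.

Several questions remain. We have not optimized $K_0$, and our estimates give $k$ of the order $10^{17}$ even for $\omega=1$. Algorithm 2 thus settles the ratio but is not practical. It would be interesting to attain $\alpha_*$ in a running time of small degree, or by a combinatorial algorithm as in [13,20]. Our slack also vanishes as $\gamma$ tends to 1. A version of Theorem 1 for $\gamma=1$ might help with the $k$-median problem with outliers.
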